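# How small a graph difference can be detected? Minimax rates for sparse Gaussian graphs with long-range correlation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two Gaussian graphical models can be compared through the squared Frobenius distance between their nodewise regression coefficients. The usual assumptions for desparsified estimation bound the variances and the smallest eigenvalue of the covariance matrix, but not its largest eigenvalue $\kappa$. We ask how small a distance can then be detected, with $p$ nodes, degree at most $s$, and $n$ observations per group. For bounded $\kappa$, or when one graph is known, distances of order $p/n$ are detectable. We show that in general the answer is a staircase in $\kappa$. If $\kappa=n^a\le\sqrt p$ with $2m-2<a<2m$, and $s\log p$ is at most a small power of $n$, the minimax rate is $(p/n)s^{1-1/m}$. For bounded $s$, and whenever $\log\kappa\ge\log n\log s$, it is $(ps/n)(1+\log\kappa/\log n)$. So without a bound on $\kappa$, the best test may improve on comparing two estimates by only a factor $\log n$. The rates are attained in polynomial time by a $U$-statistic of order $2m$ built from desparsified estimates. The lower bound hides the difference behind weak edges that both graphs share.

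**Keywords and phrases:** desparsified estimator, differential network, minimax testing, condition number, Gaussian free field.

## 1. Introduction

Networks are often estimated in order to be compared, for instance between patients and controls. A disorder may alter many connections slightly, so that no single edge reveals it. Waldorp (n.d.) proposed a global comparison based on $\|B_1-B_2\|_F^2$, where $B_g$ contains the nodewise regression coefficients of group $g$, estimated by the desparsified lasso of van de Geer et al. (2014). A sum of $p^2$ nearly independent squared errors, each of size $1/n$, fluctuates on the scale $p/n$. One therefore expects to detect distances of order $p/n$. This would be a large gain over the squared error $ps\log p/n$ of sparse estimates of the two graphs.

The assumptions in that paper have a feature that is easy to overlook: the largest eigenvalue of the covariance matrix is left free. This is attractive, because a sparse network can produce correlations between all of its nodes. It is also harmless for estimation, and graphs can be learned without a bound on the condition number (Misra, Vuffray and Lokhov, 2020; Kelner et al., 2020). Here we ask whether it is harmless for testing.

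Existing results do not answer this. Cai and Ma (2013) obtain the rate $p/n$ for testing against a known covariance matrix, and this remains attainable for every $\kappa$ (see the Appendix). The two-sample statistic of Li and Chen (2012) gives $p/n$ for bounded $\kappa$, but its null standard deviation is of order $\mathrm{tr}(\Sigma^2)/n$, which can be $\kappa p/n$. The maximum-type test of Xia, Cai and Cai (2015) assumes bounded eigenvalues and looks for an entry of size $\sqrt{\log p/n}$, which is guaranteed only at distance $ps\log p/n$. The lower bounds of Gangrade, Nazer and Saligrama (2017) concern a change in a single edge, and hold already when one graph is known.

We show that $\kappa$ matters, and we give upper and lower bounds that match up to constants in the ranges stated in the abstract. For slowly growing degree there are two conclusions: (a) the rate $p/n$ remains attainable until $\kappa$ is about $n^2$, and (b) beyond this point no test attains it, and the rate deteriorates in steps at $n^2,n^4,n^6,\ldots$

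Our test uses unbiased estimates of sums of powers, as introduced for covariance testing by He et al. (2021). The expression for our rate can be read from their one-sample power formula for a fixed order. In their setting, orders above two bring no gain against alternatives with as many as $ps$ entries. We show that with two unknown graphs a particular higher order is optimal among all tests. Our lower bound has an analogue for discrete distributions, where a part common to both populations makes two-sample testing harder than one-sample testing (Valiant, 2011; Chan et al., 2014).

## 2. Undirected graphical models

Let $X\sim N_p(0,\Sigma)$ have precision matrix $\Theta=\Sigma^{-1}$, with columns $\theta_i$. Its graph has an edge between $i\ne j$ when $\Theta_{ij}\neq0$. The coefficient of $X_j$ in the regression of $X_i$ on all other nodes is $\beta_{ij}=-\Theta_{ij}/\Theta_{ii}$ (Lauritzen, 1996). We collect these coefficients in a matrix $B$ with zero diagonal.

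For a matrix, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|_{\rm op}$ the operator norm, and $\|\cdot\|_\infty$ the largest absolute entry. For a function, $\|\cdot\|$ is the $L^2$ norm under the standard Gaussian measure.

We use three standard facts (see Janson, 1997). Let $\mathcal H_d$ be the span of the Hermite polynomials of total degree $d$ in $n$ variables, which has dimension $\binom{n+d-1}{d}$. Let $Z,Y$ be jointly Gaussian standard normal vectors with cross-covariance $\tau I$, $|\tau|<1$.

* For $f\in\mathcal H_d$ we have $\mathbb E[f(Z)\mid Y]=\tau^df(Y)$.
* (Mehler's formula) The density of $(Z,Y)$ relative to the independent case is $\sum_d\tau^d\sum_i f_{d,i}(z)f_{d,i}(y)$, where $(f_{d,i})_i$ is an orthonormal basis of $\mathcal H_d$.
* (Hypercontractivity) A polynomial $f$ of degree at most $d$ satisfies $\mathbb Ef(Z)^4\le9^d\|f\|^4$.

## 3. Estimation of graph parameters

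Fix an error level $\alpha\in(0,1/2)$ and a constant $M\ge M_0$, where $M_0$ is an absolute constant given in Section 5. Positive constants $c,C,C_0,\ldots$ depend only on $M$ and $\alpha$ unless stated otherwise, and $c,C$ may change from line to line. Throughout, $n$ and $p$ exceed such a constant. We write $\asymp$ for equality up to constants.

**Assumption 1** (Sampling) For $g=1,2$ we observe $n$ independent draws from $N_p(0,\Sigma_g)$, and the groups are independent.

**Assumption 2** (Properties of $\Sigma_g$) The diagonal entries of $\Sigma_g$ are at most $M$, and its eigenvalues lie in $[1/M,M\kappa]$, where $1\le\kappa\le p$.

Since $\mathrm{tr}(\Sigma_g)\le Mp$, the choice $\kappa=p$ places no further restriction on the largest eigenvalue. This is the setting of Waldorp (n.d.).

**Assumption 3** (Sparsity) Both graphs have maximum degree at most $s$, where $4\le s\le n^{1/3}/\log p$.

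This covers the sparsity range of that paper. Row $i$ of $I-B$ is $\theta_i^{\mathsf T}/\Theta_{ii}$, and Assumption 2 gives $\Theta_{ii}\ge1/M$ and $\|\theta_i\|_2\le M$. Hence
$$\|B_1-B_2\|_F\le (M+M^3)\|\Theta_1-\Theta_2\|_F. \tag{1}$$

### 3.1. Desparsifying with a common approximate inverse

Split each sample into two parts of size $n'=\lfloor n/2\rfloor$. Let $\hat\Sigma_g$ be the matrix of second moments of the first part, and let $\lambda=K\sqrt{\log p/n}$ for a large constant $K$. Following Cai, Liu and Luo (2011), let $\tilde\theta_{g,i}$ minimise $\|\theta\|_1$ subject to $\|\hat\Sigma_g\theta-e_i\|_\infty\le\lambda$.

We then look for one symmetric matrix $\hat\Theta$, with columns $\hat\theta_i$, that serves both groups:
$$\|\hat\Sigma_g\hat\Theta-I\|_\infty\le\lambda,\qquad \max_i\|\hat\theta_i-\tilde\theta_{g,i}\|_1\le20Ms\lambda,\qquad g=1,2. \tag{2}$$
This is a linear feasibility problem. Put $\delta^2=s\log p/n$.

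**Lemma 1** Under Assumptions 1–3 the following holds with probability at least $1-1/p$. If $\Theta_1=\Theta_2$, then (2) has a solution. Whether or not $\Theta_1=\Theta_2$, for any solution the matrices $D_g=\hat\Theta-\Theta_g$ and $H_g=D_g\Sigma_gD_g$ satisfy
$$\max_i\|D_ge_i\|_2\le C\delta,\qquad\|H_g\|_\infty\le C\delta^2,\qquad\|H_g\|_F^2\le C s\kappa\, p\,\delta^4 .$$

All proofs are in Section 6. By Lemma 1, rejecting equality when (2) has no solution already detects squared distances above $Cp\delta^2=Cps\log p/n$. This is the rate obtained by comparing estimates.

## 4. Comparing graphs

We consider the hypotheses
$$H_0:\Theta_1=\Theta_2\qquad\text{vs}\qquad H_a:\|B_1-B_2\|_F^2\ge\rho .$$
Let $\rho^*$ be the infimum of those $\rho$ for which some test has both error probabilities at most $\alpha$, uniformly under Assumptions 1–3. Our bounds are expressed through the increasing sequence
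$$\psi_m=\frac pn\,m\,s^{1-1/m},\qquad m=1,2,\ldots$$

Let $x_{g,1},\ldots,x_{g,n'}$ be the second part of sample $g$, with second moment matrix $\check\Sigma_g$. The desparsified estimate of $\Theta_g$, in the form of Janková and van de Geer (2015), is $2\hat\Theta-\hat\Theta\check\Sigma_g\hat\Theta$. The estimate for group 2 minus that for group 1 is the average of the matrices
$$W_l=\hat\Theta\,(x_{1,l}x_{1,l}^{\mathsf T}-x_{2,l}x_{2,l}^{\mathsf T})\,\hat\Theta .$$
Define
$$U_m=\binom{n'}{2m}^{-1}\sum_{i,j=1}^p\ \sum_{l_1<\cdots<l_{2m}}W_{l_1,ij}\cdots W_{l_{2m},ij}. \tag{3}$$
Thus $U_1$ is a centred Frobenius statistic, and $U_m$ replaces squares by powers $2m$. The inner sum is an elementary symmetric polynomial, so $U_m$ can be computed in $O(mnp^2)$ operations.

The test rejects $H_0$ if (2) has no solution, or if
$$U_m>p\,(K'm/n)^m, \tag{4}$$
where $K'$ is a large constant.

**Theorem 2** Suppose Assumptions 1–3 hold, and let $m$ be the smallest positive integer with
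$$s\kappa\le\Big(\frac{n}{s\log^2p}\Big)^{2m}. \tag{5}$$
Then the test has level $\alpha$, and has power at least $1-\alpha$ whenever $\|\Theta_1-\Theta_2\|_F^2\ge C\psi_m$. In particular $\rho^*\le C\psi_m$.

The higher power is needed because of $H_g$. Its entries are small, but long-range correlation can make very many of them nonzero. Condition (5) ensures that they become negligible when raised to the power $2m$. The next result shows that no other method avoids this cost.

**Theorem 3** There are constants $c$ and $C_0$ such that, under Assumptions 1–3, $\rho^*\ge c\,\psi_m$ for $m=1$ and for every integer $m\ge2$ with
$$\min(\kappa,\sqrt p)\ge s\,(C_0n)^{2m-2}. \tag{6}$$

The constants do not depend on $m$, which may grow with $n$. By (1), both theorems also hold when $H_a$ is stated in terms of $\|\Theta_1-\Theta_2\|_F^2$.

**Corollary 4** Suppose Assumptions 1–3 hold.

(a) Fix an integer $m\ge1$ and $a\in(2m-2,2m)$. There is $a'>0$ such that, if $\kappa=n^a\le\sqrt p$ and $s\log p\le n^{a'}$, then
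$$\rho^*\asymp\frac pn\,s^{1-1/m}.$$

(b) Fix $a>0$. If $\log s\le a(1+\log\kappa/\log n)$, then
$$\rho^*\asymp\frac{ps}{n}\Big(1+\frac{\log\kappa}{\log n}\Big).$$

In both parts the constants may depend on $a$.

The first steps of the staircase in (a) are as follows.

| exponent $a$ of $\kappa=n^a$ | $(0,2)$ | $(2,4)$ | $(4,6)$ | $(6,8)$ |
|---|---|---|---|---|
| order of an optimal statistic | 2 | 4 | 6 | 8 |
| order of $\rho^*$ | $p/n$ | $s^{1/2}p/n$ | $s^{2/3}p/n$ | $s^{3/4}p/n$ |

Part (b) settles the case of bounded degree for every $\kappa$.

For $\kappa=p$, the rate is $p/n$ when $sp\le(n/(s\log^2p))^2$. It is at least $c\sqrt s\,p/n$ once $p\ge s^2(C_0n)^4$, and
$$\rho^*\asymp\frac{ps\log p}{n\log n}\qquad\text{when }\log p\ge\log n\,\log s .$$

## 5. Graphs that are hard to compare

We describe the random pairs of graphs behind Theorem 3. They consist of *blocks*, which carry the difference, and two *masks*, which are identical in both groups. All these parts are independent.

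Let $m$ be as in Theorem 3, so that $m\le\log p$. If $m=1$ we take $s=4$, which suffices because $\psi_1$ does not depend on $s$. For a small constant $c_1\le1/4$, put
$$P=\lfloor p/7\rfloor,\qquad b=3^ms^2,\qquad T=\lfloor P/b\rfloor,\qquad\gamma=c_1ms^{-1/m},\qquad\epsilon=\sqrt{\gamma/n}.$$
Assumption 3 gives $s\epsilon\le1/4$ and $s^3\gamma^2\le n$. For $m\ge2$ we have $b^2\le s(9n)^{2m-2}$, and for $m=1$ we have $b=48$. So $b^2/\sqrt p$ is as small as we wish when $C_0$ and $p$ are large.

### 5.1. Blocks

There are $T$ blocks of $b$ nodes each. On a block, draw a graph with adjacency matrix $A^0$ by including each edge independently with probability $q=s/(4b)$. Delete all edges that meet a node of degree greater than $s$, and call the result $A$. Given that an edge is present in $A^0$, Markov's inequality shows that it is deleted with probability at most $2bq/s=1/2$. Hence
$$\|A\|_F^2\le bs,\qquad\mathbb E\|A\|_F^2\ge bs/9. \tag{7}$$

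Write $(I-\epsilon A)^{-1}=I+\bar R$, with $\bar R=\epsilon A+N$ and $N=\sum_{i\ge2}\epsilon^iA^i$. The matrix $A^i$ has entries at most $s^{i-1}$ and row sums at most $s^i$. Therefore
$$0\le N_{uv}\le2s\epsilon^2,\quad\sum_vN_{uv}\le2s^2\epsilon^2,\quad0\le\bar R_{uv}\le2\epsilon,\quad\sum_v\bar R_{uv}\le2s\epsilon. \tag{8}$$
Let $\Delta$ be the diagonal part of $I+\bar R$, and let $O$ be a diagonal matrix of independent uniform signs. Define the correlation matrix
$$I+R=O\Delta^{-1/2}(I-\epsilon A)^{-1}\Delta^{-1/2}O .$$
Since $1\le\Delta_{uu}\le2$, we have $|R_{uv}|\le\bar R_{uv}$ and $\|R\|_{\rm op}\le2s\epsilon\le1/2$. The graph of this model is $A$, and its regression coefficients satisfy $\beta_{uv}^2\ge\epsilon^2A_{uv}/2$. Planted sparse graphs of a similar kind are studied by Brennan et al. (2021).

An *active* block has covariance $I$ in group 1 and $I+R$ in group 2. An *inactive* block has covariance $I$ in both groups.

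The *column* of a node is the vector of its $2n$ observations. Let $\phi=N(0,I_{2n})$, and let $\mathcal P$ be the space of polynomials on $\mathbb R^{2n}$ of degree at most $2m-2$ with mean zero under $\phi$. Let $\Lambda_j$ be the density of the first $j$ columns of an active block relative to $\phi^{\otimes j}$, averaged over $R$.

**Lemma 5** We have $\Lambda_1=1$ and $\|\Lambda_j\|\le e^{6j}$ for $j\le b$. Moreover $\Lambda_2-1=h'+h''$, where $h'(x,y)=\sum_ia_if_i(x)f_i(y)$ for an orthonormal system $(f_i)$ in $\mathcal P$, and
$$\|h'\|\le\frac{se^m}{b-1},\qquad\|h''\|\le\frac{(4ec_1)^m}{b-1}.$$
If $m=1$, then $h'=0$.

The part $h''$ will be too small to detect. The masks hide $h'$.

### 5.2. Masks

There is an absolute $c_0>0$ such that, for every even $L\ge4$, some 3-regular graph on $L$ nodes has a Laplacian $\mathcal L$ with second smallest eigenvalue at least $c_0$ (see Hoory, Linial and Wigderson, 2006). Put $M_0=\max(11,1+1/c_0)$.

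Let $m\ge2$, and let $L$ be the largest even integer not exceeding $\min(\kappa,\sqrt p)$. A *cluster* has $L$ *anchors* and $L$ *leaves*. The anchors $X_1,\ldots,X_L$ form a Gaussian free field with precision matrix $\mathcal L+I/L$. Their covariance matrix has largest eigenvalue $L$, with constant eigenvector, and their variances satisfy $\sigma_u^2\le1+1/c_0$. Their average $Z$ has
$$\mathbb V[Z]=1,\qquad\mathrm{Cov}(Z,X_u)=1\quad\text{for all }u .$$

Draw a count $\nu$ uniformly from $\{0,\ldots,L\}$. It is a parameter of the graph, common to both groups. With $\tau^2=1/(16M_0n)$ and independent standard normal $\varepsilon_u$, the leaves are
$$Y_u=\tau X_u+\sqrt{1-\tau^2\sigma_u^2}\;\varepsilon_u\quad(u\le\nu),\qquad Y_u=\varepsilon_u\quad(u>\nu).$$
Every leaf is standard normal, and every attached leaf has correlation $\tau$ with $Z$.

The precision matrix of a cluster has quadratic form
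$$x^{\mathsf T}(\mathcal L+I/L)x+\sum_{u\le\nu}\frac{(y_u-\tau x_u)^2}{1-\tau^2\sigma_u^2}+\sum_{u>\nu}y_u^2 .$$
Its norm is at most 11 and its graph has degree at most 4. The covariance matrix has norm at most $2L+1$. So a cluster satisfies Assumptions 2 and 3.

A mask consists of $k=\lfloor P/L\rfloor$ independent clusters and $P$ isolated standard normal nodes. We call the columns $\xi_1,\ldots,\xi_P$ of these isolated nodes *spare*. For $m=1$ a mask has only its spare nodes.

**Lemma 6** Let $m\ge2$. There is a linear map $f\mapsto J_f$ from $\mathcal P$ to functions of the columns and counts of a mask such that
$$\mathbb E[f(\xi_1)F]=\mathbb E[J_fF],\qquad\mathbb EJ_f^2\le\eta\|f\|^2,\qquad\eta=\frac{(Cn)^{2m-2}}{pL}.$$
The identity holds for every bounded function $F$ of the columns that is symmetric in the non-anchor columns.

Averaging $f$ over the spare columns would give this with $\eta=1/P$. The unknown counts improve on that once $L$ exceeds $(Cn)^{2m-2}$, which is the origin of the steps.

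## 6. Proofs

**Proof** (Lemma 1) Each entry of $\hat\Sigma_g-\Sigma_g$ and of $\hat\Sigma_g\Theta_g-I$ is a centred average of products of two Gaussian variables with variances at most $M$. By Bernstein's inequality, for large $K$ all these entries are at most $\lambda$ in absolute value with probability at least $1-1/p$. We work on this event.

The column $\theta_{g,i}$ is feasible in the program for $\tilde\theta_{g,i}$ and has at most $s+1$ nonzero entries. So $u=\tilde\theta_{g,i}-\theta_{g,i}$ satisfies $\|u\|_1\le2\sqrt{s+1}\|u\|_2$ and $\|\hat\Sigma_gu\|_\infty\le2\lambda$. Hence
$$\|u\|_1^2\le5Ms\,u^{\mathsf T}\Sigma_gu\le5Ms\,(2\lambda\|u\|_1+\lambda\|u\|_1^2).$$
Since $s\lambda\le Kn^{-1/6}$, this gives $\|u\|_1\le20Ms\lambda$. Under $H_0$ the true precision matrix therefore solves (2).

For any solution, $D_g$ is symmetric and its columns have $\ell_1$ norm at most $40Ms\lambda\le1$. Thus $\|D_g\|_{\rm op}\le40Ms\lambda$, and
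$$\|\Sigma_gD_g\|_\infty\le\|\hat\Sigma_gD_g\|_\infty+\lambda\le3\lambda .$$
It follows that $\|H_g\|_\infty\le C\delta^2$ and $\|D_ge_i\|_2^2\le MH_{g,ii}\le C\delta^2$. Finally, $H_g$ is positive semidefinite, so
$$\|H_g\|_F^2\le\|H_g\|_{\rm op}\,\mathrm{tr}(H_g)\le C\kappa s^2\lambda^2\,p\delta^2\le Cs\kappa\,p\,\delta^4.\qquad\square$$

**Proof** (Theorem 2) Put $r=2m$ and $\omega=n/(s\log^2p)=1/(\delta^2\log p)$. Assumption 3 gives $\omega\ge n^{1/3}$ and $\omega\ge s^2\log p$. Consequently
$$m\le\tfrac32(1+\log\kappa/\log n)\le\log p,\qquad m\delta\le1. \tag{9}$$
We condition on the first parts of the samples and assume the event of Lemma 1. If (2) has no solution, then $H_0$ is false and the test is correct. So suppose it has one.

*The mean.* The vector $\hat\Theta x_{g,l}$ has covariance $\Gamma_g=\Theta_g+2D_g+H_g$. Thus the $W_l$ are independent with mean
$$\mu=\Gamma_1-\Gamma_2=\Theta_2-\Theta_1+H_1-H_2,$$
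and $\mathbb EU_m=S:=\sum_{ij}\mu_{ij}^r$. Under $H_0$ we have $S=0$.

Let $\mathcal E$ be the set of positions where $\Theta_1$ or $\Theta_2$ is nonzero. It has at most $3s$ elements in each row. By Lemma 1, Hölder's inequality and $s\delta^4\le1/n$,
$$\|\Theta_1-\Theta_2\|_F^2\le2\sum_{\mathcal E}\mu_{ij}^2+Csp\,\delta^4\le2(3sp)^{1-1/m}S^{1/m}+Cp/n. \tag{10}$$

*The variance.* Let $G_{ij}=\max_g|\Gamma_{g,ij}|$, so that $G_{ij}\le C$. Lemma 1, (5) and (9) give
$$\sum_{ij}|\Theta_{g,ij}|^r\le pM^r,\qquad\sum_{ij}|D_{g,ij}|^r\le p(C\delta)^r\le p(C/m)^r,$$
$$\sum_{ij}|H_{g,ij}|^r\le\|H_g\|_\infty^{r-2}\|H_g\|_F^2\le p\,s\kappa\,(C\delta^2)^r\le p(C/m)^r .$$
Hence
$$\sum_{ij}G_{ij}^r\le C^rp,\qquad\sum_{(i,j)\notin\mathcal E}G_{ij}^r\le(C/m)^rp. \tag{11}$$

Substituting $W_l=\mu+(W_l-\mu)$ in (3) gives orthogonal terms, so
$$\mathbb V[U_m]=\sum_{d=1}^r\binom rd^2\binom{n'}d^{-1}\zeta_d,\qquad\zeta_d=\sum_{i,j,u,v}(\mu_{ij}\mu_{uv})^{r-d}\,\mathrm{Cov}(W_{1,ij},W_{1,uv})^d .$$
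The covariance equals $\sum_g(\Gamma_{g,iu}\Gamma_{g,jv}+\Gamma_{g,iv}\Gamma_{g,ju})$. Since $\mu$ is symmetric,
$$\zeta_d\le4^d\sum_{i,j,u,v}|\mu_{ij}\mu_{uv}|^{r-d}(G_{iu}G_{jv})^d. \tag{12}$$
We claim that, with the convention $0^0=1$,
$$\zeta_d\le(Cd/m)^d\,S^{2-d/m}\,p^{d/m}. \tag{13}$$

By Hölder's inequality, the part of the sum in (12) over any set of quadruples is at most $S^{2-d/m}(\sum G_{iu}^rG_{jv}^r)^{d/r}$, where the last sum is over the same set. For $d\ge m/2$, the first bound in (11) now proves (13).

Let $d<m/2$, so that $m\ge3$. By (11), the quadruples with $(i,u)\notin\mathcal E$ or $(j,v)\notin\mathcal E$ contribute at most $(C/m)^dS^{2-d/m}p^{d/m}$. Using $2|xy|\le x^2+y^2$ and $2(r-d)\ge r$, the remaining quadruples contribute at most
$$C^d(3s)^2\sum_{ij}|\mu_{ij}|^{2(r-d)}\le C^d(3s)^2S^{2-d/m}.$$
Minimality of $m$ gives $sp\ge s\kappa>\omega^{2m-2}$. Hence $p\ge\omega^{2m-3}\ge\omega^m\ge(s^2m)^m$, and so $s^2\le m^{-d}p^{d/m}$. This proves (13).

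Since $\binom rd^2\binom{n'}d^{-1}\le(Cm^2/(dn))^d$, we obtain
$$\mathbb V[U_m]\le\sum_{d=1}^{2m}(C_2m/n)^d\,p^{d/m}S^{2-d/m},$$
where $C_2$ does not depend on $K'$.

*The errors.* Let $t=p(K'm/n)^m$ be the threshold in (4). Under $H_0$ we have $\mathbb V[U_m]\le t^2(C_2/K')^{2m}$. If $S\ge2t$, then $\mathbb V[U_m]\le S^2\sum_{d\ge1}(C_2/K')^d$. For large $K'$, Chebyshev's inequality bounds the conditional error probability by $\alpha/2$ in both cases. By (10), $S\ge2t$ whenever $\|\Theta_1-\Theta_2\|_F^2\ge C\psi_m$ with $C$ large enough. Adding the probability $1/p$ from Lemma 1 and using (1) completes the proof. $\square$

**Proof** (Lemma 5) The diagonal of $R$ is zero, so $\Lambda_1=1$. Mehler's formula, applied to the $n$ coordinates of group 2, gives
$$\Lambda_2(x,y)-1=\sum_{d\ge1}\mathbb E[R_{12}^d]\sum_if_{d,i}(x)f_{d,i}(y).$$
The random signs remove all odd $d$. Let $h'$ be the part with $d\le2m-2$ and $h''$ the part with $d\ge2m$. Exchangeability of the nodes and (8) give $\mathbb E|R_{12}|^d\le s(2\epsilon)^d/(b-1)$. Also
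$$4\epsilon^2=\frac{4\gamma}{m}\cdot\frac mn\le\frac mn,\qquad\sum_{d\ge0}\binom{n+d-1}d\Big(\frac mn\Big)^d=\Big(1-\frac mn\Big)^{-n}\le e^{2m}.$$
Hence $(b-1)\|h'\|\le se^m$ and $(b-1)\|h''\|\le s(4\gamma/m)^me^m=(4ec_1)^m$.

To bound $\|\Lambda_j\|$, let a prime on a matrix denote an independent copy, and restrict all matrices to their first $j$ rows and columns. Gaussian integration gives
$$\|\Lambda_j\|^2=\mathbb E\det(I-RR')^{-n/2}.$$
Since $\|RR'\|_{\rm op}\le1/4$, the series for the logarithm gives
$$-\log\det(I-RR')\le\mathrm{tr}(RR')+\|RR'\|_F^2 .$$
By (8),
$$\|RR'\|_F^2\le\|R\|_{\rm op}^2\|R'\|_F^2\le16js^3\epsilon^4,$$
$$\mathrm{tr}(RR')\le\mathrm{tr}(\bar R\bar R')\le\epsilon\,\mathrm{tr}(A\bar R')+\epsilon\,\mathrm{tr}(A'\bar R)+4js^3\epsilon^4 .$$
We have $ns^3\epsilon^4\le1$, and $A\le A^0$ entrywise. The Cauchy–Schwarz inequality therefore gives
$$\|\Lambda_j\|^2\le e^{10j}\,\mathbb E\exp\Big(2n\epsilon\sum_{u<v\le j}A^0_{uv}\bar R'_{uv}\Big).$$
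Given $\bar R'$, the $A^0_{uv}$ are independent Bernoulli variables. By convexity, $e^{2n\epsilon x}-1\le xe^{4\gamma}/(2\epsilon)$ for $0\le x\le2\epsilon$. So the conditional expectation is at most
$$\exp\Big(\frac{qe^{4\gamma}}{2\epsilon}\sum_{u<v\le j}\bar R'_{uv}\Big)\le\exp(jqse^{4\gamma}/2)\le e^j,$$
because $qs=3^{-m}/4$ and $4\gamma\le m$. $\square$

**Proof** (Lemma 6) We approximate $f$ by a combination of the likelihood ratios for attaching one more leaf. We then sum by parts in the counts, as in the van Trees inequality (Gill and Levit, 1995). In this proof $X$, $Y$ and $Z$ denote columns, and $j\le k$ indexes the clusters.

*Approximation.* Write $f=\sum_{d=1}^{2m-2}f_d$ in Hermite components, and put $f^*=\sum_d\tau^{-d}f_d$. Then $f^*$ has mean zero and $\|f^*\|^2\le(Cn)^{2m-2}\|f\|^2$.

Let $\ell_u(x,\cdot)$ be the density of $N(\tau x,(1-\tau^2\sigma_u^2)I_{2n})$ relative to $\phi$. An attached leaf has law $\phi$ and cross-covariance $\tau I$ with $Z$. Hence, for every $u$ and $y$,
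$$\mathbb E[f^*(Z)\,\ell_u(X_u,y)]=f(y). \tag{14}$$
With $t^2=\tau^2\sigma_u^2\le1/(16n)$, direct integration gives
$$\|\ell_u(x,\cdot)\|^2=(1-t^4)^{-n}\exp\big(\tau^2\|x\|_2^2/(1+t^2)\big),$$
and therefore
$$\mathbb E\|\ell_u(X_u,\cdot)\|^4\le(1-t^4)^{-2n}(1-4t^2)^{-n}\le C. \tag{15}$$

Define the weights
$$w(v)=\frac{6(v+1)(L-v)}{L(L+2)}.$$
Then $w(-1)=w(L)=0$ and $\mathbb Ew(\nu)=1$. For $0\le v\le L$ we have $0\le w(v)\le2$ and $|w(v-1)-w(v)|\le6/L$. Put
$$\hat f(y)=\frac1k\sum_{j=1}^kw(\nu_j)f^*(Z_j)\big\{\ell_{\nu_j+1}(X_{j,\nu_j+1},y)-1\big\},$$
where a term with $\nu_j=L$ is zero. We always have $\int\hat f\,d\phi=0$. For fixed $y$ the terms are independent, and by (14) each has mean $f(y)$. The Cauchy–Schwarz inequality, hypercontractivity and (15) give
$$\mathbb E\|\hat f-f\|^2\le\frac4k\max_u\mathbb E\big[f^*(Z)^2\|\ell_u(X_u,\cdot)\|^2\big]\le\frac{C\,3^{2m-2}}k\|f^*\|^2. \tag{16}$$

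*Summation by parts.* Let $\Phi_j(v)=\mathbb E[f^*(Z_j)F\mid\nu_j=v]$. Given $\nu_j=v<L$, the columns $\xi_1$ and $Y_{j,v+1}$ are independent with law $\phi$, and are independent of everything else. Exchanging them does not alter $F$. Multiplying by $\ell_{v+1}(X_{j,v+1},Y_{j,v+1})$ changes the law of the columns to that with $\nu_j=v+1$. Thus
$$\mathbb E\big[f^*(Z_j)\,\ell_{v+1}(X_{j,v+1},\xi_1)\,F\mid\nu_j=v\big]=\Phi_j(v+1).$$
It follows that
$$\mathbb E[\hat f(\xi_1)F]=\frac1{k(L+1)}\sum_j\sum_{v=0}^{L-1}w(v)\{\Phi_j(v+1)-\Phi_j(v)\}=\mathbb E[J_f^{(1)}F],$$
where
$$J_f^{(1)}=\frac1k\sum_j\{w(\nu_j-1)-w(\nu_j)\}f^*(Z_j).$$
Its terms are independent and centred, so $\mathbb E(J^{(1)}_f)^2\le36\|f^*\|^2/(kL^2)$.

*The remainder.* The function $\hat f$ does not depend on the spare columns. By symmetry, $\mathbb E[(f-\hat f)(\xi_1)F]=\mathbb E[J_f^{(2)}F]$, where
$$J_f^{(2)}=\frac1P\sum_{i=1}^P(f-\hat f)(\xi_i),\qquad\mathbb E(J_f^{(2)})^2=\frac1P\,\mathbb E\|f-\hat f\|^2 .$$
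Take $J_f=J_f^{(1)}+J_f^{(2)}$. The bound follows from (16), $kL\ge cp$ and $P\ge cL^2$. $\square$

**Proof** (Theorem 3) Take two masks and $T$ blocks, and add isolated standard normal nodes to reach $p$ nodes. Relabel the non-anchor nodes by a uniform permutation, the same in both groups. Every resulting pair satisfies Assumptions 2 and 3.

Fix a test of level $\alpha$. Let $F\in[0,1]$ be its rejection probability averaged over the permutation, as a function of the columns before relabelling. Then $F$ is symmetric in the non-anchor columns. Write $\mathbb E_t$ for expectation over graphs and data when exactly the first $t$ blocks are active. For $t=0$ the graphs are equal, so $\mathbb E_0F\le\alpha$. We activate the blocks one at a time.

The density $\Lambda_b$ is symmetric. Its orthogonal decomposition under $\phi^{\otimes b}$ (Hoeffding, 1948) is
$$\Lambda_b(y)-1=\sum_{\emptyset\neq I\subset\{1,\ldots,b\}}h_{|I|}(y_I),$$
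where $h_j$ is symmetric, integrates to zero in each argument, and is an orthogonal projection of $\Lambda_j$. By Lemma 5, $h_1=0$, $h_2=h'+h''$ and $\|h_j\|\le e^{6j}$.

Under $\mathbb E_{t-1}$, the columns of block $t$ and the spare columns $\xi_i,\xi_i'$ of the two masks are independent with law $\phi$, and are independent of all other columns. By symmetry of $F$,
$$\mathbb E_tF-\mathbb E_{t-1}F=\sum_{j=2}^b\binom bj\,\mathbb E_{t-1}[h_j(\xi_1,\ldots,\xi_j)F]. \tag{17}$$

In each term we may average $h_j$ over all $j$-subsets of $\xi_1,\ldots,\xi_P$. The summands are orthogonal, so the expectation is at most $\binom Pj^{-1/2}\|h_j\|$ in absolute value. Since $\binom bj\binom Pj^{-1/2}\le(b/\sqrt P)^j$, the terms with $j\ge3$ contribute at most $2(e^6b/\sqrt P)^3$ to (17). The same argument gives
$$|\mathbb E_{t-1}[h''(\xi_1,\xi_2)F]|\le2\|h''\|/P .$$

It remains to treat $h'$, for $m\ge2$. Replace $\xi_2$ by $\xi_1'$, and apply Lemma 6 to each mask in turn, conditionally on everything outside it. This gives
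$$\mathbb E_{t-1}[h'(\xi_1,\xi_1')F]=\mathbb E_{t-1}\Big[F\sum_ia_iJ_{f_i}J'_{f_i}\Big],$$
where $J'$ belongs to the second mask. The matrix $\Omega=(\mathbb E J_{f_i}J_{f_l})_{il}$ has $\|\Omega\|_{\rm op}\le\eta$ by Lemma 6. The masks are independent, so with $Q=\mathrm{diag}(a_i)$,
$$\mathbb E\Big(\sum_ia_iJ_{f_i}J'_{f_i}\Big)^2=\mathrm{tr}(Q\Omega Q\Omega)\le\eta^2\sum_ia_i^2=\eta^2\|h'\|^2 .$$
Hence $|\mathbb E_{t-1}[h'(\xi_1,\xi_2)F]|\le\eta\|h'\|$.

Summing (17) over $t\le T\le P/b$ and using Lemma 5, we obtain
$$|\mathbb E_TF-\mathbb E_0F|\le\frac{s(Cn)^{2m-2}}{L}+(4ec_1)^m+\frac{Cb^2}{\sqrt p},$$
where the first term is absent for $m=1$. Put $\alpha'=(1-2\alpha)/4$. By (6), the right side is at most $\alpha'$ when $c_1$ is small and $C_0$ and $p$ are large. Thus $\mathbb E_TF\le\alpha+\alpha'$.

When all blocks are active, $\|B_1-B_2\|_F^2\ge\frac12\epsilon^2\sum_t\|A_t\|_F^2$, where $A_t$ is the graph of block $t$. Since $T$ is large, (7) and Chebyshev's inequality show that with probability at least $1-\alpha'$,
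$$\|B_1-B_2\|_F^2\ge\epsilon^2Tbs/36\ge c\,\psi_m .$$
If the test had power $1-\alpha$ at all such pairs, then $\mathbb E_TF\ge1-\alpha-\alpha'>\alpha+\alpha'$, a contradiction. $\square$

**Proof** (Corollary 4) For (a), choose $a'>0$ such that $a+a'\le2m(1-2a')$ and $2m-2+a'<a$. Then (5) holds for this $m$, and so does (6) when $m\ge2$ and $n$ is large. Since $\psi_m$ is increasing in $m$, Theorems 2 and 3 give $\rho^*\asymp\psi_m$.

For (b), put $x=\log\kappa/\log n$. The upper bound follows from Theorem 2 and (9). For the lower bound take $m=1+\lfloor x/6\rfloor\ge(1+x)/7$. If $m\ge2$, then for large $n$
$$\min(\kappa,\sqrt p)\ge n^{x/2}\ge n^{3(m-1)}\ge s(C_0n)^{2m-2}.$$
So Theorem 3 applies, and $s^{1/m}\le e^{7a}$ gives the result. $\square$

## 7. Discussion

The largest eigenvalue of the covariance matrix does not enter the usual error bounds for a sparse graph, and it does not hinder a test against a known graph. It does determine how well two unknown graphs can be compared. Weak edges shared by both groups cannot be located, and long-range correlation makes their effects add up in the low-order moments of the data. Each factor $n^2$ in $\kappa$ hides one more even moment. The null graphs in our construction have degree at most four, so the difficulty does not come from hubs.

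Some cases remain open. For growing $s$, outside the range of Corollary 4(b), the two theorems can give different values of $m$. This happens near the steps, in windows that widen with $s\log p$, and when $\kappa>\sqrt p$. For example, with $\kappa=p$ and slowly growing $s$, we locate the end of the rate $p/n$ only between $p\approx n^2$ and $p\approx n^4$. Our test also uses $M$, $s$ and $\kappa$, and its threshold is conservative. We have not studied its performance in small samples.

## Appendix

### Testing against a known graph

We verify that the rate $p/n$ is attainable for all $\kappa$ and $s$ when $\Sigma_1$ is known. Multiplying the observations of group 2 by $\Sigma_1^{-1/2}$ gives a sample with covariance $\Sigma_*=\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}$. Let $x_1,\ldots,x_p$ be its eigenvalues, and put $\Pi=\Theta_1+\Theta_2$. The matrix $\Pi^{-1/2}(\Theta_1-\Theta_2)\Pi^{-1/2}$ has eigenvalues $(x_i-1)/(x_i+1)$, and $\|\Pi\|_{\rm op}\le2M$. Hence
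$$\|\Theta_1-\Theta_2\|_F\le2M\|\Sigma_*-I\|_F .$$

Cai and Ma (2013, Theorem 4) give a test of $\Sigma_*=I$ with asymptotic level $\alpha$ as $n,p\to\infty$, with no restriction on $p/n$. Its smallest power over $\|\Sigma_*-I\|_F^2\ge Cp/n$ tends to $1-\Phi(z_{1-\alpha}-C/2)$, where $\Phi$ is the standard normal distribution function and $z_{1-\alpha}$ its quantile. Together with (1), this proves the claim.

## References

Brennan, M., Bresler, G., Hopkins, S. B., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *Conference on Learning Theory*. arXiv:2009.06107.

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association* **106** 594–607.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19** 2359–2388.

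Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *ACM-SIAM Symposium on Discrete Algorithms* 1193–1203.

Gangrade, A., Nazer, B. and Saligrama, V. (2017). Lower bounds for two-sample structural change detection in Ising and Gaussian models. arXiv:1710.10366.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *The Annals of Statistics* **49** 154–181.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics* **19** 293–325.

Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society* **43** 439–561.

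Janková, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics* **9** 1205–1229.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *Advances in Neural Information Processing Systems* **33**.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *The Annals of Statistics* **40** 908–940.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *Conference on Learning Theory*.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing* **40** 1927–1968.

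van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics* **42** 1166–1202.

Waldorp, L. (n.d.). Testing for graph differences using the desparsified lasso in high-dimensional data. Manuscript, University of Amsterdam.

Xia, Y., Cai, T. and Cai, T. T. (2015). Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika* **102** 247–266.
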